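# VARIATIONAL SUMS OF LINEAR MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, the variational sum of two linear maximal monotone operators is linear. Revalski and Théra extended this sum to reflexive Banach spaces whose norm and dual norm are Fréchet smooth and locally uniformly rotund. We prove that in such a space all densely defined linear maximal monotone operators have linear variational sums if and only if the dual norm satisfies the parallelogram law along weakly null sequences. In every infinite-dimensional $L_p$, $1<p<\infty$, $p\ne2$, there are two linear operators whose variational sum is maximal monotone and nonlinear. On $\ell_2$ we construct a single pair of skew-adjoint operators whose variational sum, for a suitable equivalent norm, is any prescribed homogeneous, Lipschitz and strongly monotone map.

**Keywords:** linear monotone operators, variational sum, Yosida regularization, parallelogram law, renorming

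**AMS subject classification:** 47H05, 47A06, 46B20, 46C15

## 1 Introduction

The variational sum of Attouch, Baillon and Théra [1] adds two maximal monotone operators in a Hilbert space by taking the lower graph limit of the sums of their Yosida regularizations. Revalski and Théra [12] carried the construction over to reflexive Banach spaces. They showed that it still agrees with the pointwise sum when the latter is maximal, and that it still gives the subdifferential of a proper sum of lower semicontinuous convex functions. A companion notion of composition was developed in [9]. García [5] proved that the variational sum always contains the pointwise sum, and García and Lassonde [6] proved that it is representable when the domains meet.

These results hold for every norm allowed in [12], and they suggest that nothing is lost in leaving Hilbert space. One property, however, seems not to have been examined: *is the variational sum of two linear operators linear?* In a Hilbert space this is immediate. In a Banach space the regularizations involve the duality mapping and are in general nonlinear. The nonlinearity disappears in the limit for a single operator, for two subdifferentials of quadratic forms, and whenever the pointwise sum is maximal.

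The purpose of this article is to determine when it always disappears, and how much of it can remain. After the preliminaries of Section 2, we describe the variational sum in Section 3 by means of approximate solutions. In Section 4 we prove that linearity is preserved for all densely defined linear maximal monotone operators exactly when the dual norm obeys the parallelogram law along weakly null sequences, and we give the corresponding criterion for linear relations. The condition holds in some spaces not isomorphic to a Hilbert space. It fails for every equivalent norm on an infinite-dimensional $L_p$, $p\neq2$. In Section 5 we show that, for the usual norms of these $L_p$ spaces and of the corresponding Sobolev spaces, a nonlinear sum can even be maximal monotone. In Section 6 we obtain every homogeneous, Lipschitz and strongly monotone map of $\ell_2$ as the variational sum of the same two skew-adjoint operators, changing only the norm.

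Nonlinear maximal monotone extensions of linear operators are known to arise from nonlinear boundary conditions; see Posilicano [11] and Picard and Trostorff [10]. In those works the condition is part of the data. In Sections 5 and 6 both operators are linear, and the norm selects a nonlinear boundary condition at infinity.

## 2 Preliminaries

Throughout, $X$ is a real reflexive Banach space with an *admissible* norm. This means, as in [12], that the norm and its dual are locally uniformly rotund and Fréchet differentiable away from the origin. The duality mapping $J:X\to X^*$ is then a homeomorphism. Closed subspaces inherit admissibility.

Operators are identified with their graphs. If $A:X\rightrightarrows X^*$ is maximal monotone, then $A+J$ is onto, by Rockafellar's theorem [13]. For $\lambda\ge0$ the Yosida regularization $A_\lambda$ is given by
$$u\in A_\lambda x\iff (x-\lambda J^{-1}u,\,u)\in A .$$
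For maximal monotone $A,B$ and $\lambda,\mu\geq0$ with $\lambda+\mu>0$, the operator $A_\lambda+B_\mu$ is maximal monotone. The *variational sum* $A+_vB$ consists of the pairs $(x,x^*)$ whose distance to $A_\lambda+B_\mu$ tends to zero as $\lambda+\mu\downarrow0$. It is monotone [12, Proposition 4.6], and its graph is norm closed.

A *linear relation* is an operator whose graph is a linear subspace. A *linear operator* is a single-valued linear relation. We use two standard facts.

First, every monotone linear relation has a linear maximal monotone extension. This follows from Zorn's lemma, since a monotone subspace and a pair monotonically related to it span a monotone subspace.

Second, a maximal monotone linear relation satisfies $A0=(\operatorname{Dom}A)^\perp$. Hence it is single-valued exactly when it is densely defined.

An operator is *homogeneous* if its graph is invariant under multiplication by all real numbers. Since $J$ is homogeneous, so is the variational sum of two linear relations.

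We shall also need the following characterization of Euclidean spaces.

**Theorem 2.1** (Kakutani [7]) *If every plane through the origin of a three-dimensional real normed space is the range of a projection of norm one, then the norm comes from an inner product.*

## 3 A working description of the variational sum

For $\varepsilon>0$, $d\in X$ and $u\in X^*$ put
$$\gamma_\varepsilon(d,u):=\frac1{2\varepsilon}\|d\|^2+\frac\varepsilon2\|u\|^2-\langle d,u\rangle .$$
This Fenchel–Young gap, familiar from [14], is nonnegative and vanishes exactly when $d=\varepsilon J^{-1}u$. It equals $\gamma_1(d/\sqrt\varepsilon,\sqrt\varepsilon u)$. Hence it tends to zero whenever the pairs $(d/\sqrt\varepsilon,\sqrt\varepsilon u)$ stay bounded and their distance to the graph of $J$ tends to zero.

Given monotone $A$ and $B$, a *quadruple* is an element $(a,u,b,v)$ with $(a,u)\in A$ and $(b,v)\in B$. We always write $d=b-a$. Any two quadruples satisfy
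$$\langle b-b',\,u+v-u'-v'\rangle\ \ge\ \langle d-d',u-u'\rangle\ \ge\ -\gamma_\varepsilon(d,u)-\gamma_\varepsilon(d',u').\tag{3.1}$$
The first inequality is the monotonicity of $A$ and $B$. The second follows from $\gamma_\varepsilon(d,u')+\gamma_\varepsilon(d',u)\geq0$. Define
$$\Delta_\varepsilon(x,x^*):=\inf\big\{\|b-x\|+\|u+v-x^*\|+\gamma_\varepsilon(d,u)\big\},$$
the infimum being taken over all quadruples.

The auxiliary equation in the next proof is used as in [12, Theorem 4.12] and [6, Proposition 3.2].

**Lemma 3.1** *Let $A,B$ be maximal monotone with $0\in A0\cap B0$. Then*

(a) *$(x,x^*)\in A+_vB$ if and only if $\lim_{\varepsilon\downarrow0}\Delta_\varepsilon(x,x^*)=0$;*

(b) *if $(x,x^*)\in A+_vB$ and $\liminf_{\varepsilon\downarrow0}\Delta_\varepsilon(y,y^*)=0$, then $\langle x-y,x^*-y^*\rangle\ge0$.*

**Proof:** The points of $A_\varepsilon+B$ are the pairs $(b,u+v)$ coming from quadruples with $\gamma_\varepsilon(d,u)=0$. This gives the necessity in (a). Assertion (b) then follows from (3.1).

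Suppose that $\Delta_\varepsilon(x,x^*)\to0$, and let $\varepsilon=\lambda+\mu\downarrow0$. By Rockafellar's theorem there is $(y,y^*)\in A_\lambda+B_\mu$ with
$$y^*+J(y-x)=x^* .\tag{3.2}$$
Since $\langle y,y^*\rangle\geq0$, we have $\|y-x\|^2\le(\|x\|+\|x^*\|)\|y-x\|+\|x\|\|x^*\|$. Thus $y$ and $y^*$ stay bounded.

Write $y^*=u+v$ with $u\in A_\lambda y$, $v\in B_\mu y$, and put $a=y-\lambda J^{-1}u$, $b=y-\mu J^{-1}v$. This is a quadruple, and $\langle a,u\rangle+\langle b,v\rangle\ge0$ gives
$$\lambda\|u\|^2+\mu\|v\|^2\le\langle y,y^*\rangle .\tag{3.3}$$
As $\|v\|=\|u\|+O(1)$, both $\sqrt\varepsilon u$ and $\sqrt\varepsilon v$ are bounded. Therefore $b-y\to0$, $\|d\|\le\varepsilon\|u\|+O(\varepsilon)$, and
$$\langle d,u\rangle=\lambda\|u\|^2+\mu\|v\|^2-\mu\langle J^{-1}v,y^*\rangle=\varepsilon\|u\|^2+O(\sqrt\varepsilon).$$
Hence $\gamma_\varepsilon(d,u)\to0$. Applying (3.1) to this quadruple and to one which nearly attains $\Delta_\varepsilon(x,x^*)$, we get
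$$-\|y-x\|^2=\langle y-x,y^*-x^*\rangle\ge-o(1).$$
So $(y,y^*)\to(x,x^*)$. ■

In particular, under the assumptions of the lemma, $A+_vB$ equals the lower limit of $A_\varepsilon+B$, the left variational sum of [6]. The results below thus apply to that sum as well.

## 4 Linearity of the variational sum

**Definition 4.1** *A Banach space satisfies the **asymptotic parallelogram law** if*
$$\|u_n+v_n\|^2+\|u_n-v_n\|^2-2\|u_n\|^2-2\|v_n\|^2\to0$$
*for all weakly null sequences $(u_n)$ and $(v_n)$ in it.*

We begin with the positive result.

**Proposition 4.2** *Let $A,B$ be maximal monotone linear relations, and let $D$ be the closure of $\operatorname{Dom}A+\operatorname{Dom}B$. If $D^*$ satisfies the asymptotic parallelogram law, then $A+_vB$ is a linear relation.*

**Proof:** By homogeneity it suffices to treat the sum $(x,x^*)$ of two points $(x_1,x_1^*)$, $(x_2,x_2^*)$ of $A+_vB$. Let $\varepsilon_n\downarrow0$. We use three sequences of quadruples $(a^i_n,u^i_n,b^i_n,v^i_n)$, all with $d^i_n=\varepsilon_nJ^{-1}u_n^i$. For $i=1,2$ they are chosen so that $(b_n^i,u_n^i+v_n^i)\to(x_i,x_i^*)$. For $i=0$ they come from (3.2) with $(\lambda,\mu)=(\varepsilon_n,0)$, so that $(b_n^0)$ is bounded and $u_n^0+v_n^0=x^*-J(b_n^0-x)$.

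Put
$$f_n^i=d_n^i/\sqrt{\varepsilon_n}\in D,\qquad g_n^i=\sqrt{\varepsilon_n}\,u_n^i|_D\in D^* .$$
These sequences are bounded by (3.3), and $\langle f_n^i,g_n^i\rangle=\|f_n^i\|^2=\|g_n^i\|^2$.

Apply the first inequality of (3.1) with a fixed quadruple and with its negative. It shows that $\langle d',u_n^i\rangle$ is bounded in $n$ for each $d'\in\operatorname{Dom}A+\operatorname{Dom}B$. Thus $g^i=(g^i_n)$ is weakly null in $D^*$.

Fix a free ultrafilter $\mathcal U$. On the space of weakly null sequences in $D^*$, the seminorm $|g|=\lim_{\mathcal U}\|g_n\|$ satisfies the parallelogram law. So it comes from a symmetric bilinear form $(\cdot\,|\,\cdot)$. The subgradient inequality
$$\tfrac12|g^i+sg|^2\ge\tfrac12|g^i|^2+s\lim\nolimits_{\mathcal U}\langle f_n^i,g_n\rangle\qquad(s\in\mathbf R)$$
forces $\lim_{\mathcal U}\langle f_n^i,g_n\rangle=(g^i|g)$.

The sum of quadruples $1$ and $2$ is again a quadruple. Comparing it with quadruple $0$ in (3.1), we obtain
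$$-\lim\nolimits_{\mathcal U}\|b_n^0-x\|^2\ge\lim\nolimits_{\mathcal U}\langle f_n^0-f_n^1-f_n^2,\ g_n^0-g_n^1-g_n^2\rangle=|g^0-g^1-g^2|^2\geq0 .$$
Since $\mathcal U$ is arbitrary, $\Delta_{\varepsilon_n}(x,x^*)\le2\|b_n^0-x\|\to0$. Lemma 3.1 gives $(x,x^*)\in A+_vB$. ■

For the converse we need a geometric lemma and a pair of operators. Write $z\in\mathbf R^3$ as $(z^+,z^-)\in\mathbf R^2\times\mathbf R$, let $|z|$ be its Euclidean norm, and put
$$\Lambda z:=(z^+,-z^-),\qquad [z]:=\Lambda z\cdot z .$$
For $\delta>0$, a *$\delta$-frame* is a linear injection $T:\mathbf R^3\to X^*$ with $\|T\|\le3$ and $\|T^{-1}\|\le4$, together with three triples $(f^i,\alpha^i,\beta^i)\in X\times\mathbf R^3\times\mathbf R^3$ such that
$$\|f^i\|=1,\qquad Jf^i=T\alpha^i,\qquad T^*f^i=\beta^i,$$
$$\alpha^1=\beta^1=e_1,\qquad\alpha^2=\beta^2=e_2,\qquad(\alpha^3)^-(\beta^3)^-\le-\delta .$$

**Lemma 4.3** (a) *Every non-Euclidean three-dimensional subspace $E$ of $X^*$ is the range of a $\delta$-frame for some $\delta>0$.*

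(b) *If $X^*$ fails the asymptotic parallelogram law, there is $\delta>0$ such that every closed finite-codimensional subspace of $X^*$ contains the range of a $\delta$-frame.*

**Proof:** (a) By Theorem 2.1 there are a plane $\Pi\subset E$ and $\kappa\in(0,1]$ such that all projections of $E$ onto $\Pi$ have norm at least $1+\kappa$. Take an Auerbach basis $u^1,u^2$ of $\Pi$, and extend its coordinate functionals to unit vectors $f^1,f^2\in X$. The projection $P=\langle f^1,\cdot\rangle u^1+\langle f^2,\cdot\rangle u^2$ of $E$ satisfies $1+\kappa\le\|P\|\le2$. Choose a unit vector $u^3\in\ker P$ and set $Te_i=u^i$. Only the third triple remains to be found.

Take a unit vector $y\in E$ with $\|Py\|\ge1+\kappa$. Put $s=\kappa/6$ and $u=Py+s(y-Py)$, so that $1+\kappa/2\le\|u\|\le2$. Define $f^3$ and $\alpha^3$ by $Jf^3=T\alpha^3=u/\|u\|$, and let $\beta^3=T^*f^3$. From
$$1\ge\langle f^3,y\rangle=\|u\|+(1-s)\langle f^3,y-Py\rangle$$
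we get $\langle f^3,y-Py\rangle\le-\kappa/2$. Hence
$$(\alpha^3)^-(\beta^3)^-=\langle f^3,u-Pu\rangle/\|u\|\le-\kappa^2/24 .$$

(b) The distance from a weakly null sequence to a closed finite-codimensional subspace tends to zero. So there is $c>0$ such that each such subspace contains a three-dimensional $E$ in whose unit ball two vectors violate the parallelogram law by at least $c$.

One value of $\kappa$ serves for all these $E$. Otherwise there would be such spaces $E_k$ in which every plane is the range of a projection of norm at most $1+1/k$. Identify them with $\mathbf R^3$ through Auerbach bases. A subsequence of their norms converges, and the limit contradicts Theorem 2.1. ■

We now define the operators. Let $U_m:\mathbf R^3\to X^*$, $m\geq1$, be linear injections with $\sup_m\|U_m^{-1}\|<\infty$, whose ranges form a Schauder decomposition of their closed span $Z$. The *coordinates* of $x\in X$ are the vectors $x_m:=U_m^*x\in\mathbf R^3$. By the Hahn–Banach theorem there are linear maps $G_m:\mathbf R^3\to X$ with
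$$U_n^*G_m=\delta_{mn}I,\qquad \|G_m\|=O(\|U_m^{-1}\|).$$
Put $\eta_m=2^{3-2m}$, so that $\eta_1=2$.

Let $A_\circ$ consist of the pairs $(a,u)$ such that
$$a_m=\Lambda(w_m-w_{m-1})\quad(m\ge1),\qquad u=\sum_{m\geq1}U_m(w_m+w_{m-1})\tag{4.1}$$
for some sequence $(w_m)_{m\ge0}$ in $\mathbf R^3$ which has $w_0^+=0$ and satisfies $w_m^-=0$, $w_m=-w_{m-1}$ for all large $m$. Let $B_\circ$ consist of the pairs
$$\Big(b,\ \sum_{m}\eta_m^{-1}U_mb_m\Big),\qquad b\in X,\quad b_m=0\text{ for all large }m.$$
The relation $A_\circ$ is a weighted vector version of the discrete Volterra operators in [2, Section 3].

**Lemma 4.4** *The relations $A_\circ$ and $B_\circ$ extend to maximal monotone linear operators $A$ and $B$ with $\operatorname{Dom}A\cap\operatorname{Dom}B$ dense in $X$.*

**Proof:** Both relations are linear, and $B_\circ$ is clearly monotone. For a pair (4.1),
$$\langle a,u\rangle=\sum_m\big([w_m]-[w_{m-1}]\big)=\lim_m|w_m^+|^2+|w_0^-|^2\ge0 .$$
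Both domains contain every $x$ with finitely many nonzero coordinates and $\sum_m x_m=0$. A functional vanishing on all such $x$ lies in $Z$, so it has the form $\sum U_mc_m$. Testing it on $G_mc-G_{m+1}c$ shows that $c_m$ is independent of $m$. Since $U_mc_m\to0$, the functional is zero. The two facts recalled in Section 2 finish the proof. ■

For any sequence $w=(w_m)_{m\geq0}$ in $\mathbf R^3$ put
$$\xi_m(w):=w_m+w_{m-1}+\eta_m^{-1}\Lambda(w_m-w_{m-1}).$$
With $\theta_m=(1-\eta_m)/(1+\eta_m)$, the equation $\xi_m(w)=\xi_m$ reads
$$w_m^+=\theta_mw_{m-1}^++\frac{\eta_m}{1+\eta_m}\xi_m^+,\qquad w_{m-1}^-=\theta_mw_m^-+\frac{\eta_m}{1+\eta_m}\xi_m^- .\tag{4.2}$$

**Theorem 4.5** *For a reflexive Banach space $X$ with an admissible norm, the following are equivalent:*

(1) *$A+_vB$ is a linear relation for all maximal monotone linear operators $A,B$;*

(2) *the same holds for all such operators with $\operatorname{Dom}A\cap\operatorname{Dom}B$ dense in $X$;*

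(3) *$X^*$ satisfies the asymptotic parallelogram law.*

**Proof:** Proposition 4.2, with $D=X$, gives (3)⇒(1), and (1)⇒(2) is trivial. Suppose that (3) fails.

*Step 1: the operators.* By Lemma 4.3(b) and Mazur's selection argument, we choose $\delta$-frames $T_n$ with triples $(f_n^i,\alpha_n^i,\beta_n^i)$ as follows. After choosing $T_n$, take a finite subset of the unit ball of $X$ which contains $f_n^1,f_n^2,f_n^3$ and norms, up to a factor $2$, the sum of the ranges of $T_1,\dots,T_n$. Require all later ranges to annihilate this set. The ranges then form a Schauder decomposition of their closed span, and $T_m^*f_n^i=0$ for $m>n$.

Choose $s_1=1$ and numbers $s_n>0$ with
$$s_n\le2^{-n}s_{n-1},\qquad s_n\sum_{m<n}\eta_m^{-1}s_m^{-2}\le2^{-n}\qquad(n\ge2).\tag{4.3}$$
Put $U_n=T_n/s_n$, so that $\|G_n\|=O(s_n)$, and take $A,B$ from Lemma 4.4.

Let $\rho_m=\prod_{j>m}\theta_j^{-1}$ for $m\geq1$; then $\rho_m\to1$. For $z\in\mathbf R^3$ set $w_0(z)=0$ and $w_m(z)=(\rho_mz^+,\rho_m^{-1}z^-)$ for $m\geq 1$. By (4.2), $\xi_m(w(z))=0$ for $m\ge2$. Define linear maps of $z$ by
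$$x(z)=\sum_mG_m\Lambda\big(w_m(z)-w_{m-1}(z)\big),\qquad x^*(z)=U_1\xi_1(w(z)).$$
Since $\langle x(z),x^*(z)\rangle=[w_1(z)]+\frac12|w_1(z)|^2$, we have
$$\langle x(z),x^*(z)\rangle<0\quad\text{if }z^+=0\text{ and }z^-\ne0 .\tag{4.4}$$

*Step 2: approximate solutions.* Let $\varepsilon\to0$ along a sequence. Determine $n$ and $t$ by
$$s_ns_{n+1}\le\varepsilon<s_{n-1}s_n,\qquad t=\varepsilon/s_n^2 .$$
For each $\varepsilon$ let $(f,\alpha,\beta)$ be a scalar multiple of one of the triples of $T_n$, and put
$$c=\tfrac12\big(\alpha+\Lambda(t\beta+\eta_n\alpha)\big),\qquad c'=\alpha-c .$$
We claim: *if $\alpha$ and $tf$ stay bounded, $(c')^-=0$ and $c\to z$, then $\Delta_\varepsilon(x(z),x^*(z))\to0$.*

Choose $z_\varepsilon$ with $w_{n-1}(z_\varepsilon)=c$; then $z_\varepsilon\to z$. Put
$$w_m=w_m(z_\varepsilon)\quad(m<n),\qquad w_m=(-1)^{m-n}c'\quad(m\ge n).$$
These vectors are uniformly bounded. Define $a_m$ and $u$ by (4.1), and let
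$$a=\sum_mG_ma_m,\qquad b=\sum_{m\le n}G_ma_m+ts_nf .$$
Then $(a,u)\in A_\circ$ and $b\to x(z)$. We have $w_n+w_{n-1}=\alpha$ and $a_n=-t\beta-\eta_n\alpha$. Therefore
$$b_m=a_m+ts_nU_m^*f\quad(m<n),\qquad b_n=-\eta_n\alpha,\qquad b_m=0\quad(m>n).$$
With $v=B_\circ b$, condition (4.3) gives
$$u+v=x^*(z_\varepsilon)+s_n\sum_{m<n}\eta_m^{-1}U_mU_m^*(tf)\to x^*(z).$$
Finally,
$$d/\sqrt\varepsilon=\sqrt t\,f+O\big(\sqrt{s_{n+1}/s_n}\big),\qquad\sqrt\varepsilon\,u=J(\sqrt t\,f)+O\big(\sqrt{s_n/s_{n-1}}\big),$$
and $\|\sqrt tf\|^2=\|tf\|\,\|T_n\alpha\|$ is bounded. So $\gamma_\varepsilon(d,u)\to0$, which proves the claim.

*Step 3: failure of additivity.* For $i=1,2$ and any sequence $\varepsilon\to0$, multiply the $i$-th triple by $2/(1+t+\eta_n)$. Then $c=e_i$ and the claim applies. By Lemma 3.1(a),
$$(x(e_i),x^*(e_i))\in A+_vB\qquad(i=1,2).$$

Next take $(f,\alpha,\beta)=(f_n^3,\alpha_n^3,\beta_n^3)$, and put $t=-(1+\eta_n)\alpha^-/\beta^-$ and $\varepsilon=ts_n^2$. Since $|\alpha|\le4$, $|\beta|\le3$ and $\alpha^-\beta^-\le-\delta$, the numbers $t$ stay in a compact subset of $(0,\infty)$. Thus $\varepsilon$ lies in the required interval for large $n$. Moreover $(c')^-=0$ and $|c^-|=|\alpha^-|\geq\delta/3$. Along a subsequence, $c\to z$ with $z^-\ne0$, and the claim gives
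$$\liminf_{\varepsilon\downarrow0}\Delta_\varepsilon(x(z),x^*(z))=0 .$$

If $A+_vB$ were linear, it would contain $(x(z^+,0),x^*(z^+,0))$. Lemma 3.1(b) would then give $\langle x(0,z^-),x^*(0,z^-)\rangle\geq0$, contrary to (4.4). ■

**Corollary 4.6** *The variational sum of every two maximal monotone linear relations in $X$ is linear if and only if $D^*$ satisfies the asymptotic parallelogram law for every closed subspace $D\subset X$.*

**Proof:** Sufficiency is Proposition 4.2. If $D^*$ fails the law, Theorem 4.5 gives linear $A,B$ in $D$ with a nonlinear sum. The relation $\tilde A=\{(a,u)\in D\times X^*:(a,u|_D)\in A\}$ is linear and maximal monotone in $X$, and so is the analogous $\tilde B$.

For $x\in D$, the quantity $\Delta_\varepsilon(x,x^*)$ for $\tilde A,\tilde B$ equals $\Delta_\varepsilon(x,x^*|_D)$ for $A,B$. One inequality follows by restriction. The other follows by extending $u$ and $u+v-x^*|_D$ with preservation of norm. By Lemma 3.1, $\tilde A+_v\tilde B$ is nonlinear. ■

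**Corollary 4.7** *If $X^*$ contains an isomorphic copy of $\ell_q$, $q\neq2$, then for every admissible norm on $X$ there are two maximal monotone linear operators with a nonlinear variational sum.*

**Proof:** By Krivine's theorem [8], a space isomorphic to $\ell_q$ contains, for each $n$, a $(1+1/n)$-isomorphic copy of $\ell_q^2$. Choose this copy in the $n$-th tail of the basis. The images of the two unit vectors form weakly null sequences whose parallelogram defect tends to $2^{1+2/q}-4\ne0$. ■

**Remark 4.8** Condition (3) does not force $X$ to be isomorphic to a Hilbert space. Let $X^*$ be the $\ell_2$-sum of spaces $\ell_{q_n}^{k_n}$, where $3\ge q_n\downarrow2$ and $k_n^{1/2-1/q_n}\to\infty$. Its norm is uniformly convex and uniformly smooth, and the Banach–Mazur distances of the summands from Euclidean spaces are unbounded. By [3], the parallelogram law holds on the $n$-th tail up to the factor $2^{1-2/q_n}$. Hence it holds asymptotically.

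## 5 Nonlinear maximal sums in Lebesgue and Sobolev spaces

Theorem 4.5 does not assert that the nonlinear sum is maximal, so the loss of linearity might be attributed to a lower limit which is too small. The next result excludes this explanation in the classical spaces.

**Theorem 5.1** *Suppose that $X^*$ contains an isometric copy of $\ell_q$, where $1<q<\infty$ and $q\ne2$. Then there are maximal monotone linear operators $A,B$ with dense common domain such that $A+_vB$ is maximal monotone and is not a linear relation.*

**Proof:** Let $1/p+1/q=1$, and split the copy $Z$ of $\ell_q$ into blocks $\ell_q^3$. By Lemma 4.3(a) the first block is the range of a $\delta$-frame $T$. Let $U_m$ be the copy of $T$ in the $m$-th block, and take $A,B$ from Lemma 4.4.

Let $E$ be $\mathbf R^3$ with the norm $\|T\cdot\|$. Its duality mapping $j$ satisfies $j(\alpha^i)=\beta^i$. The space $Z$ is isometric to $\ell_q(E)$. The map $\pi x=(x_m)$ sends $X$ onto $Z^*=\ell_p(E^*)$, and every element has a preimage of the same norm.

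*Step 1: the boundary condition.* Let $V=L_q(0,\infty;E)$. Its duality mapping is
$$J_V\zeta=\|\zeta\|^{2-q}\,\|\zeta(\cdot)\|_E^{q-2}\,j(\zeta(\cdot)).$$
If $\zeta\in V$ and $\zeta'\in V^*$, then $\zeta$ is continuous and tends to zero at infinity, and
$$\langle\zeta,\Lambda\zeta'\rangle=-\tfrac12[\zeta(0)].\tag{5.1}$$
Hence the operator $\zeta\mapsto\Lambda\zeta'$, on such functions with $\zeta^+(0)=0$, is monotone.

It is maximal. Indeed, let $(\zeta,g)$ be monotonically related to it. Testing with multiples of functions in $C_c^1(0,\infty)$ gives $g=\Lambda\zeta'$. Testing with a function whose initial value is $(0,\zeta^-(0))$ then gives $\zeta^+(0)=0$.

Apply Rockafellar's theorem to translates of this operator. For each $y\in\mathbf R^2$ we obtain a solution of
$$-\Lambda\zeta'=J_V\zeta\tag{5.2}$$
with $\zeta^+(0)=y$. By (5.1), any two solutions satisfy $[\zeta_1(0)-\zeta_2(0)]\geq0$. So the initial values of solutions form the graph $z^-=h(z^+)$ of a $1$-Lipschitz function $h:\mathbf R^2\to\mathbf R$.

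We show that $h$ is not linear. The same existence argument gives a scalar solution of $-\varphi'=J_{L_q}\varphi$, $\varphi(0)=1$. Since $j(e_i)=e_i$ for $i=1,2$, the functions $\varphi e_i$ solve (5.2). Thus $h(e_1)=h(e_2)=0$, and a linear $h$ would vanish identically.

Suppose that $h=0$. If $\zeta$ solves (5.2) and $\zeta(s_0)\neq0$, the formula for $J_V$ shows that $\zeta(s_0+c\,\cdot)$ is a solution for a suitable $c>0$. So $\zeta^-\equiv0$ for every solution, and (5.2) at $s=0$ gives $j(y,0)^-=0$ for all $y$. For $y=(\alpha^3)^+$, the monotonicity of $j$ now yields
$$0\le\big(\beta^3-j(y,0)\big)\cdot\big(\alpha^3-(y,0)\big)=(\beta^3)^-(\alpha^3)^-<0,$$
a contradiction.

*Step 2: points of the sum.* Let $w$ be a sequence with $w_0^+=0$ and $\xi_m(w)=0$ for all large $m$. By (4.2) it has a limit $z$, and $w_m-z=O(\eta_m)$. Suppose that $z^-=h(z^+)$. We claim that $(x,x^*)\in A+_vB$ whenever
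$$x_m=\Lambda(w_m-w_{m-1})\quad(m\geq1),\qquad x^*=\sum_mU_m\xi_m(w).$$

Let $\phi:[0,\infty)\to E$ be continuous, piecewise $C^1$, compactly supported, and equal to $z$ on some $[0,\sigma]$ with $\sigma>0$. Put $\tau=(2\varepsilon)^{q/2}$, $N=\lfloor\sigma/\tau\rfloor$ and
$$\tilde w_m=w_m\quad(m<N),\qquad\tilde w_m=\phi(m\tau)\quad(m\ge N).$$
Let $u=\sum U_m(\tilde w_m+\tilde w_{m-1})$ and $v=x^*-u$. The vectors
$$b_m=\eta_m\big(\xi_m(w)-\tilde w_m-\tilde w_{m-1}\big)$$
equal $x_m$ for $m<N$, and both $b_m$ and $x_m$ are $O(\eta_m)$, uniformly in $\varepsilon$. So we can choose $b\in X$ with these coordinates such that $b\to x$ as $\varepsilon\to0$. Choose $d$ of least norm with coordinates $b_m-\Lambda(\tilde w_m-\tilde w_{m-1})$, and set $a=b-d$. Then $(a,u)\in A_\circ$ and $(b,v)\in B_\circ$.

The coordinates of $d$ vanish for $m<N$. They differ from $-\Lambda\big(\phi(m\tau)-\phi((m-1)\tau)\big)$ by a sequence of $\ell_1$-norm $O(\eta_N)$, which is exponentially small in $1/\tau$. Riemann sums and telescoping therefore give
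$$\tau^{1/q}\|u\|\to2\|\phi\|_V,\qquad\tau^{-1/q}\|d\|\to\|\Lambda\phi'\|_{V^*},\qquad\langle d,u\rangle=[w_{N-1}]+O(\eta_N)\to[z].$$
Consequently,
$$\limsup_{\varepsilon\downarrow0}\Delta_\varepsilon(x,x^*)\le\|\phi\|_V^2+\|\Lambda\phi'\|_{V^*}^2-[z].\tag{5.3}$$

Let $\zeta$ solve (5.2) with $\zeta(0)=z$. It is bounded and $C^1$, and by (5.1) we have $\|\zeta\|_V^2=\|\Lambda\zeta'\|_{V^*}^2=\frac12[z]$. Take
$$\phi(s)=\chi(\sigma s)\,\zeta(\max\{s-\sigma,0\}),$$
where $\chi$ is smooth, compactly supported and equal to $1$ on $[0,1]$. As $\sigma\downarrow0$, we have $\phi\to\zeta$ in $V$ and $\phi'\to\zeta'$ in $V^*$, the term containing $\chi'$ being $O(\sigma^{1/q})$. So the right side of (5.3) can be made arbitrarily small. The claim follows from Lemma 3.1.

*Step 3: maximality.* Let $x^*=\sum U_m\xi_m\in Z$ and $r\in\mathbf R$. Since $|\theta_m|\le1$ and $\sum\eta_m<\infty$, the system (4.2) has a unique solution with $w_0^+=0$ and $\lim w_m^-=r$. It converges, and it depends linearly and continuously on $(x^*,r)$ in the supremum norm.

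The limit $\lim w_m^+$ does not depend on $r$, and it defines a bounded linear surjection $L:Z\to\mathbf R^2$. The sequence
$$\Lambda(w_m-w_{m-1})=\eta_m(\xi_m-w_m-w_{m-1})$$
has the form $Kx^*+re$, where $K:Z\to Z^*$ is bounded and linear and $e\neq0$. Hence
$$F(x^*):=Kx^*+h(Lx^*)\,e$$
is a continuous nonlinear map from $Z$ to $Z^*$.

By Step 2, the density of finite sums in $Z$, the openness of $\pi$ and the closedness of the variational sum,
$$\{(x,x^*)\in X\times Z:\ \pi x=F(x^*)\}\subset A+_vB .\tag{5.4}$$
So $F$ is monotone. Being continuous and everywhere defined, it is maximal monotone. If $(y,y^*)$ is monotonically related to the left side of (5.4), then $y^*$ annihilates $\ker\pi$. Thus $y^*\in Z$, and then $\pi y=F(y^*)$. The left side is therefore maximal monotone, and (5.4) is an equality. ■

**Corollary 5.2** *Let $1<p<\infty$, $p\ne2$. The conclusion of Theorem 5.1 holds in every infinite-dimensional space $L_p(\mu)$. It also holds in $W_0^{1,p}(\Omega)$, for every nonempty open $\Omega\subset\mathbf R^n$, with the norm $\big(\int_\Omega|x|^p+|\nabla x|^p\big)^{1/p}$.*

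**Proof:** Take a sequence of disjointly supported unit vectors. By Hölder's inequality, their images under $J$ span an isometric copy of $\ell_q$. ■

We do not know whether the nonlinear sum can be chosen maximal whenever $X^*$ fails the asymptotic parallelogram law.

## 6 Homogeneous maps and sums of skew-adjoint operators

In this section $H$ is a separable infinite-dimensional real Hilbert space, identified with its dual through its inner product. This pairing is kept fixed when $H$ is renormed, so monotonicity and skew-adjointness keep their meaning.

We first build a norm from a homogeneous map. The construction combines a Fitzpatrick-type function [4] with the reduction used for smooth strongly convex interpolation in [15].

**Lemma 6.1** *Let $\mathcal K$ be a real Hilbert space, let $\Sigma(z_1,z_2)=(z_2,z_1)$ on $\mathcal K\times \mathcal K$, and let $G:\mathcal K\to \mathcal K$ be homogeneous, Lipschitz and strongly monotone. Then there is a strongly convex function $\Phi$ on $\mathcal K\times \mathcal K$, with Lipschitz gradient, such that $\Phi(tz)=t^2\Phi(z)$ for all real $t$ and $\nabla\Phi(z)=\Sigma z$ on the graph of $G$.*

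**Proof:** There is $c>0$ such that $\langle\Sigma(z-z'),z-z'\rangle\ge c|z-z'|^2$ for $z,z'\in G$. For $\tau>0$, the symmetric operators $L_1=I-\tau\Sigma$ and $L_2=\Sigma-\tau L_1$ commute, and $L_1L_2\to\Sigma$ as $\tau\downarrow0$. Fix $\tau$ so small that $\langle L_1(z-z'),L_2(z-z')\rangle\ge0$ for $z,z'\in G$, and put
$$\Phi_1(y)=\sup_{z\in G}\big\{\langle L_2z,y\rangle-\tfrac12\langle L_1z,L_2z\rangle\big\}.$$
For $y=L_1z'$ with $z'\in G$, the expression in braces equals
$$\tfrac12\langle L_1z',L_2z'\rangle-\tfrac12\langle L_1(z-z'),L_2(z-z')\rangle .$$
It is largest at $z=z'$, so $L_2z'\in\partial\Phi_1(L_1z')$.

The function $\Phi_0=\Phi_1+\frac\tau2|\cdot|^2$ is therefore proper, lower semicontinuous and strongly convex, and $\Sigma z\in\partial\Phi_0(z-\tau\Sigma z)$ for $z\in G$. It is even and homogeneous of degree two, because $G$ is homogeneous. Its Moreau envelope with parameter $\tau$ has all the required properties. ■

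The operators below are modelled on a semi-infinite transmission line. It is classical that the resistance of such a line depends on the ratio of its losses, however small these are.

**Theorem 6.2** *There are densely defined skew-adjoint operators $A,B$ in $H$ with the following property. A Lipschitz and strongly monotone map $F:H\to H$ equals $A+_vB$ for some equivalent admissible norm if and only if $F$ is homogeneous. The norm can then be chosen uniformly convex and uniformly smooth.*

**Proof:** The necessity of homogeneity was noted in Section 2.

*Step 1: the operators.* Let $\mathcal K$ be complex $\ell_2$, with basis $(e_k)$, and realize $H$ as $L_2(0,\infty;\mathcal K\times \mathcal K)$. Both are regarded as real Hilbert spaces. The operator
$$Mw=\Sigma w',\qquad\operatorname{Dom}M=\{w=(w_1,w_2)\in H^1:\ w_1(0)=0\},$$
is skew-adjoint. For a compactly supported step function $f=(f_1,f_2)$ put
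$$\Gamma f=\int_0^\infty f_2,\qquad(Rf)(s)=\Big(\int_0^sf_2,\ -\int_s^\infty f_1\Big).$$
Then $\Sigma(Rf)'=f$ and $\|Rf\|_\infty\le\|f\|_{L_1}$. Integration by parts shows that the form $\omega(f,g)=\int\langle Rf,g\rangle$ is antisymmetric.

The step functions with $\Gamma g=0$ are dense in $H$, so we can choose a dense sequence $(g_k)$ of them. Take $\delta_k\in(0,1]$ with
$$\sum_k\delta_k\big(\|g_k\|_{L_1}+\|g_k\|_{L_2}\big)<\infty,$$
and scalar step functions $\phi_k\ge0$ with $\int\phi_k=1$ and $\|\phi_k\|_{L_2}\le2^{-k}\delta_k$. Define bounded complex-linear maps from $\mathcal K$ to $H$ by
$$Q_0e_k=(0,\phi_ke_k),\qquad Q_1e_k=\delta_kg_k,\qquad Q=Q_0+Q_1 .$$
The map $Q$ is injective, since the $k$-th coordinate of $(Q\xi)_2$ is integrable with integral $\xi_k$. Its range is dense, since $\|\delta_k^{-1}Qe_k-g_k\|\le2^{-k}$.

By polar decomposition, $Q=PU$ with $P$ positive and injective on $H$ and $U:\mathcal K\to H$ unitary. Put
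$$W=\mathrm iU^*,\qquad C=QW=\mathrm iP,\qquad A=(M-C)^{-1},\qquad B=C^{-1}.$$
The operator $C$ is bounded and skew. So $A$ and $B$ are skew-adjoint relations, and hence maximal monotone. Clearly $B$ is single-valued. We check this for $A$ at the end.

For finitely supported $\xi,\xi'$ we have $\Gamma Q\xi=\xi$, $\omega(Q_0\xi,Q_0\xi')=0$ and $\|RQ_0\xi\|_\infty\le|\xi|$. Also $Q_1$ is bounded into $L_1$. Hence
$$\omega(Q\xi,Q\xi')=\omega(Q\xi,Q_1\xi')-\omega(Q_0\xi',Q_1\xi)$$
is a bounded form. It equals $\langle S\xi,\xi'\rangle$ for a bounded skew operator $S$ on $\mathcal K$.

*Step 2: the norm.* Let $F$ be homogeneous, Lipschitz and strongly monotone. Then $F^{-1}$ has the same three properties, and so does
$$G:=W(F^{-1}-C)W^*-S .$$
Take $\Phi$ from Lemma 6.1 and define a norm on the dual copy of $H$ by
$$\tfrac12\|u\|_*^2=\int_0^\infty\Phi(u(s))\,ds .$$
This functional and its conjugate are strongly convex and have Lipschitz gradients. So $\|\cdot\|_*$ is dual to an equivalent norm on $H$ which is uniformly convex and uniformly smooth. For this norm, $J^{-1}u=\nabla\Phi(u(\cdot))$.

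*Step 3: the sum.* Fix a finitely supported $\xi\in \mathcal K$, and put
$$x^*=W^*\xi,\qquad z=(\xi,G\xi),\qquad w=RQ\xi+(0,G\xi).$$
Then $w_1(0)=0$, $\Sigma w'=Q\xi=Cx^*$, and $w(s)=z$ for large $s$. Consider the quadruple
$$u(s)=e^{-\varepsilon s}w(s),\qquad a=(M-C)u,\qquad v=x^*-u,\qquad b=Cv .$$
Here $d=Cx^*-Mu=\varepsilon\Sigma u+(1-e^{-\varepsilon s})Q\xi$. Therefore, in $H$,
$$\sqrt\varepsilon\,u=\sqrt\varepsilon\,e^{-\varepsilon s}z+o(1),\qquad d/\sqrt\varepsilon=\sqrt\varepsilon\,e^{-\varepsilon s}\Sigma z+o(1).$$
The main terms are bounded. Since $\nabla\Phi(z)=\Sigma z$, the second is the image of the first under $J^{-1}$. So $\gamma_\varepsilon(d,u)\to0$.

It remains to find the limit of $b=Cx^*+W^*Q^*u$. For finitely supported $\xi'$,
$$\langle Q^*u,\xi'\rangle\to\int_0^\infty\langle w,Q\xi'\rangle=\langle S\xi+G\xi,\xi'\rangle .$$
The $k$-th coordinate of $Q^*u$ is bounded in modulus by
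$$\sup_s|(w_2(s))_k|+\delta_k\|g_k\|_{L_1}\|w\|_\infty .$$
This bound is square summable in $k$, because $w$ takes its values in a bounded subset of a finite-dimensional space. So $Q^*u\to S\xi+G\xi$ in norm, and
$$b\to Cx^*+W^*(S+G)\xi=F^{-1}x^* .$$

By Lemma 3.1, $(F^{-1}x^*,x^*)\in A+_vB$ for a dense set of $x^*$. By closedness this holds for all $x^*$. Since $F$ is maximal monotone, $A+_vB=F$.

Finally, let $u\in A0$. The quadruple $(0,u,0,0)$ shows that $u\in(A+_vB)0=\{0\}$. Thus $A$ is single-valued, and both operators are densely defined. ■

For example, fix a unit vector $e\in H$. For small $c>0$, Theorem 6.2 applies to the nonlinear map $Fx=x+c\langle x,e\rangle^3|x|^{-2}e$, with $F0=0$.
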